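# Two rounds of the mix-loss game characterize symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Symmetric-Cone Multiplicative Weights Update (SCMWU) extends multiplicative weights to the trace-one slice of any symmetric cone. We prove a converse. Consider online linear optimization over an arbitrary finite-dimensional convex body, where the learner pays the mix loss at a stepsize chosen by the adversary. Over a symmetric cone, the worst-case regret of SCMWU against each extreme point is the same for every horizon. We show that if any learner has the same finite worst-case regret after two rounds as after one, against every extreme point, then the body is affinely isomorphic to the trace-one slice of a symmetric cone. No regularizer, inner product or symmetry is assumed. A learner that keeps this guarantee for all horizons and depends only on the cumulative loss must be SCMWU, with a prior on the simple components. For semialgebraic bodies we also prove a minimax version: the body is such a slice exactly when the one-round and two-round games have equal values from every starting position.

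## 1 Introduction

In online linear optimization, a learner repeatedly picks an action $p_t$ from a convex set $\mathcal U$ and then observes an affine loss $\ell_t:\mathcal U\to[0,1]$. The standard algorithm for the simplex is the Multiplicative Weights Update [10, 20], which has a matrix version for density matrices [19]. Canyakmaz, Lin, Piliouras and Varvitsiotis [7] unified the two through the *Symmetric-Cone Multiplicative Weights Update* (SCMWU). It runs on the trace-one slice of any symmetric cone, and its regret depends on the rank $r$ of the cone but not on the dimension. It has since been applied to conic programming [21] and to learning in games [3].

One inequality underlies the guarantees in all these settings. For every $u\in\mathcal U$ and all stepsizes $\eta_t\ge0$,
$$
\sum_{t=1}^T-\ln\big(1-(1-e^{-\eta_t})\,\ell_t(p_t)\big)\ \le\ \sum_{t=1}^T\eta_t\ell_t(u)+\ln r. \tag{1}
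$$
Following [8], we call the terms on the left *mix losses*. For a constant stepsize, (1) gives
$$
\sum_t\ell_t(p_t)\le\frac{\eta\sum_t\ell_t(u)+\ln r}{1-e^{-\eta}},
$$
from which the small-loss bound and the $O(\sqrt{T\ln r})$ regret bound follow.

Inequality (1) is tight in a strong sense. Against any extreme point of $\mathcal U$, the adversary can already get arbitrarily close to $\ln r$ in the first round, so later rounds bring it nothing. Other action sets behave differently. On a square, the learner can limit the regret in mix loss to $\ln2$ for one round, but in two rounds the adversary collects $\ln 2$ from each coordinate. This raises the question of how far the exact guarantee of multiplicative weights extends beyond the setting of [7].

**This work: A converse for symmetric-cone multiplicative weights.** We show that, in finite dimension, it extends no further. Suppose that some learner has finite regret in mix loss, and that a second round does not increase its worst-case regret against any extreme point. Then the cone over $\mathcal U$ is symmetric. We construct the spectral decomposition, the inner product and the Jordan product from the learner's first two actions. As a result, whenever a second round can be made worthless to the adversary, so can all later rounds.

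The theorem concerns the exact guarantee (1). Ordinary regret of order $\sqrt T$ is achievable on every convex body, and mirror descent is nearly optimal in great generality [17].

The closest earlier results are of two kinds. Mhammedi and Williamson [13] fix the simplex and show that Shannon entropy gives the best constant regret bound among generalized aggregating algorithms. Here the action set is unknown as well.

There is also a long line of geometric characterizations of Jordan state spaces. Araki [2] and Alfsen and Shultz [1] assume filters that preserve pure states. Barnum, Müller and Ududec [5] and Barnum and Hilgert [4] assume spectrality and a large symmetry group. Harremoës [11] proposed starting from a Bregman divergence with a sufficiency property. Our hypothesis supplies no filters, symmetries or divergence, and the proof does not use these reconstruction theorems.

**Paper organization.** Section 2 collects background, and Section 3 defines the game and states the main theorem. Section 4 computes the regret of SCMWU. Sections 5 and 6 prove the converse. Section 7 proves uniqueness of the algorithm, and Section 8 treats minimax values.

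## 2 Preliminaries

**Euclidean Jordan Algebras.** A Euclidean Jordan Algebra (EJA) is a finite-dimensional real vector space $\mathcal J$ with a commutative bilinear product $\circ$, an identity $\mathbf e$ and an inner product. The operators $L(x):y\mapsto x\circ y$ must be self-adjoint, and $L(x)$ must commute with $L(x^2)$. Symmetric cones are exactly the cones of squares of EJAs. We use the following facts from [9, Chapters II–IV].

- Every element is $\sum_{i=1}^r\lambda_iz_i$ for a Jordan frame $z_1,\dots,z_r$ of primitive idempotents. This defines $\operatorname{tr}$, $\exp$ and $\ln$. The cone of squares is self-dual for $\operatorname{tr}(x\circ y)$, and the extreme points of its trace-one slice are the primitive idempotents.
- $\mathcal J$ is an orthogonal sum of simple ideals $\mathcal J_a$, with identities $\mathbf e_a$. On each of them the inner product is a positive multiple of $\operatorname{tr}(x\circ y)$.
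- The orthogonal complement of a Jordan frame is spanned by the Peirce spaces $\{v:z_i\circ v=v/2\}$. Every commutator $[L(x),L(y)]$ is a derivation.

We also use the Golden–Thompson inequality $\operatorname{tr}\exp(x+y)\le\operatorname{tr}(\exp x\circ\exp y)$, valid in every EJA [18]. A trace-one element $\sum_ac_a\mathbf e_a$ with all $c_a>0$ is called a *central prior*. An example is $\mathbf e/r$.

**Convex bodies and tests.** A *convex body* $\mathcal U$ is a compact convex set of finite positive dimension. Its interior is taken in its affine hull, and its extreme points are called *pure actions*. We view $\mathcal U$ as a base of a cone $\mathcal K=\mathbb R_+\mathcal U$ in a vector space $V$ of dimension $n=\dim\mathcal U+1$. We write $x\preceq y$ when $y-x\in\mathcal K$.

Affine functions on $\mathcal U$ are then elements of $V^*$, and $\mathbf 1$ denotes the constant function. A *test* is an affine function $f:\mathcal U\to[0,1]$. Surjective tests form a compact set.

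The binary relative entropy is
$$
\operatorname{kl}(a,b)=\sup_{\alpha\in\mathbb R}\big[\alpha a-\ln(1+(e^\alpha-1)b)\big].
$$
The supremum is attained when $a,b\in(0,1)$, and $\operatorname{kl}(1,b)=-\ln b$. Define the jointly convex function
$$
D(u,p)=\sup_{f\text{ a test}}\operatorname{kl}(f(u),f(p)).
$$
It is positive when $u\ne p$.

**Lemma 2.1.** *If $p$ is on the boundary of $\mathcal U$, then $D(w,p)=\infty$ for some pure $w$. If $p$ is interior, there is $\kappa>0$ such that $\kappa\le f(p)\le1-\kappa$ for all surjective tests $f$. In that case $D(u,p)$ is attained by a surjective test and is continuous in $u$.*

*Proof.* At a boundary point, a supporting hyperplane gives a test with $f(p)=0$ and $f(w)=1$ for some pure $w$. At an interior point, choose $\kappa>0$ with $\kappa u\preceq p$ for all $u\in\mathcal U$. By data processing for $\operatorname{kl}$, rescaling a nonconstant test to be surjective does not decrease its value. The remaining claims follow by compactness. ∎

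## 3 The mix-loss game

> **The mix-loss game on $\mathcal U$**
>
> For $t=1,\dots,T$:
> 1. The learner chooses $p_t\in\mathcal U$ as a function of the past.
> 2. The adversary reveals a test $\ell_t$ and a stepsize $\eta_t\ge0$.
> 3. The learner pays $-\ln\big(1-(1-e^{-\eta_t})\ell_t(p_t)\big)$, and each fixed action $u$ pays $\eta_t\ell_t(u)$.

For a given learner, let $R_T(u)$ be the supremum, over all sequences of $T$ moves, of the learner's total payment minus that of $u$. A zero stepsize costs nothing, so
$$
D(u,p_1)=R_1(u)\le R_2(u)\le\cdots.
$$
For $\theta\in V^*$, the *minimax value from position $\theta$* is
$$
v_T(\theta)=\inf_{\text{learners}}\ \sup_{u\in\mathcal U}\big[\theta(u)+R_T(u)\big].
$$
Thus $\theta(u)$ is a head start given to the action $u$.

On the trace-one slice of a symmetric cone, the tests are the maps $\ell_t=\operatorname{tr}(m_t\circ\,\cdot\,)$ with $0\preceq m_t\preceq\mathbf e$. With a prior $p_1$ and varying stepsizes, the update of [7] reads
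$$
p_{t+1}=\frac{\exp\big(\ln p_1-\sum_{i\le t}\eta_im_i\big)}{\operatorname{tr}\exp\big(\ln p_1-\sum_{i\le t}\eta_im_i\big)}. \tag{SCMWU}
$$

**Main theorem:** *For a convex body $\mathcal U$, the following are equivalent.*

- *(i) $\mathcal U$ is affinely isomorphic to the trace-one slice of a symmetric cone.*
- *(ii) Some learner has $R_T(z)=R_1(z)<\infty$ for all $T\ge 1$ and all pure $z$.*
- *(iii) Some learner has $R_2(z)=R_1(z)<\infty$ for all pure $z$.*

*If $\mathcal U$ is semialgebraic, they are also equivalent to:*

- *(iv) $v_2(\theta)=v_1(\theta)$ for all $\theta\in V^*$.*

*Moreover, suppose a learner as in (ii) chooses $p_{t+1}$ as a fixed function of $\sum_{i\le t}\eta_i\ell_i$. Then, under a suitable isomorphism in (i), it is SCMWU with a central prior.*

Theorem 4.1 shows that (i) implies (ii) and (iv), and (ii) trivially implies (iii). Theorems 5.1 and 6.1 give (iii)$\Rightarrow$(i). Uniqueness is Theorem 7.1, and (iv)$\Rightarrow$(iii) is Theorem 8.1.

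It is convenient to allow signed stepsizes. For a test $f$ and $\alpha\in\mathbb R$, the *move $(\alpha,f)$* means $(\eta,\ell)=(-\alpha,f)$ if $\alpha\le0$, and $(\eta,\ell)=(\alpha,\mathbf 1-f)$ if $\alpha>0$. In both cases, the regret against $u$ of a learner playing $p$ increases by
$$
\alpha f(u)-\ln\big(1+(e^\alpha-1)f(p)\big).
$$

## 4 SCMWU has horizon-independent regret

The upper bound here is the potential argument of [7, Appendix B], with a chord in place of the quadratic bound on the exponential.

**Theorem 4.1.** *Let $\mathcal U$ be the trace-one slice of a symmetric cone, with $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, and let $T\ge1$. SCMWU with a central prior satisfies $R_T(z)=-\ln\langle p_1,z\rangle$ for every pure $z$. Moreover, $v_T(\theta)=\ln\operatorname{tr}\exp\theta$.*

*Proof.* Fix $\theta\in\mathcal J$. Put $\theta_t=\theta-\sum_{i<t}\eta_im_i$ and $Z_t=\operatorname{tr}\exp\theta_t$, and play $p_t=\exp(\theta_t)/Z_t$.

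The eigenvalues of $m_t$ lie in $[0,1]$, so $\exp(-\eta_tm_t)\preceq\mathbf e-(1-e^{-\eta_t})m_t$. By Golden–Thompson,
$$
Z_{t+1}\le Z_t\big(1-(1-e^{-\eta_t})\langle m_t,p_t\rangle\big).
$$
Also $\ln Z_{T+1}\ge\lambda_{\max}(\theta_{T+1})\ge\langle\theta_{T+1},u\rangle$ for $u\in\mathcal U$. Taking logarithms and summing gives
$$
\langle\theta,u\rangle+R_T(u)\le\ln\operatorname{tr}\exp\theta. \tag{2}
$$

For $\theta=\ln p_1$ with $p_1$ central, (2) gives $R_T(z)\le-\langle\ln p_1,z\rangle=-\ln\langle p_1,z\rangle$. The test $\langle z,\cdot\rangle$ gives the reverse inequality for $R_1$.

For general $\theta=\sum_i\lambda_iz_i$, every first action $p$ has $\langle p,z_i\rangle\le e^{\lambda_i}/\sum_je^{\lambda_j}$ for some $i$. For this $i$ we get $\lambda_i+R_1(z_i)\ge\ln\sum_je^{\lambda_j}$, which matches (2). ∎

## 5 Two rounds force a spectral decomposition

**Theorem 5.1.** *Suppose a learner has $R_2(z)=R_1(z)<\infty$ for all pure $z$. Put $\mathbf e=p_1$, and call the vectors $e^{-R_1(z)}z$, for pure $z$, atoms. Then there are an inner product on $V$ and a constant $\kappa>0$ with the following properties.*

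- ***(A1)** $\mathcal K$ is self-dual, $\mathcal U=\{x\in\mathcal K:\langle\mathbf e,x\rangle=1\}$, and each extreme ray of $\mathcal K$ contains exactly one atom. Every atom $q$ has $\|q\|^2=\langle\mathbf e,q\rangle\ge\kappa$.*
- ***(A2)** Every $x\in V$ is a linear combination of a frame, that is, of pairwise orthogonal atoms with sum $\mathbf e$.*
- ***(A3)** If $0\preceq y\preceq\mathbf e$ and an atom $q$ has $\langle y,q\rangle=\|q\|^2$, then $q\preceq y$.*

Before the proof, we rewrite the two-round guarantee. Consider any learner whose $R_2$ is finite on pure actions. Write $p=p_1$, which is interior by Lemma 2.1, and put $\pi(w)=e^{-R_2(w)}$. If the learner answers the first move $(\alpha,f)$ with $p_2$, set
$$
x_{\alpha,f}=\big(1+(e^\alpha-1)f(p)\big)\,p_2.
$$
For every second move $(\beta,g)$ and every pure $w$,
$$
\pi(w)\,e^{\alpha f(w)+\beta g(w)}\le(\mathbf 1-g)(x_{\alpha,f})+e^\beta g(x_{\alpha,f}). \tag{3}
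$$
Letting $\beta\to\infty$ gives
$$
g(x_{\alpha,f})\ge\pi(w)\,e^{\alpha f(w)}\qquad\text{whenever }g(w)=1. \tag{4}
$$

The key step has the adversary make a large move on one test and then try to undo it with another.

**Lemma 5.2.** *Suppose $R_2$ is finite on pure actions, and let $z$ be pure with $R_2(z)=R_1(z)$. Among the tests equal to $1$ at $z$ there is a pointwise least one, $f_z$. It satisfies $f_z(p)=\pi(z)$. The surjective tests attaining $D(z,p)$ are exactly $f_z$ and $\mathbf 1-f_z$.*

*Proof.* Let $f$ be a surjective test attaining $D(z,p)$, and suppose $0<f(z)<1$. Then some move $(\alpha,f)$ produces regret exactly $R_2(z)$ against $z$. The second round cannot add to it, so $D(z,p_2)=0$ and $p_2=z$. But $z$ is a boundary point, so the second round gives unbounded regret against some pure action. This is a contradiction.

Replacing $f$ by $\mathbf 1-f$ if necessary, we therefore have $f(z)=1$ and $f(p)=\pi(z)$. Let $g$ be any test with $g(z)=1$. Take $\alpha>0$ and $x=x_{\alpha,f}$. Then
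$$
\mathbf 1(x)=1-\pi(z)+\pi(z)e^\alpha,
$$
while (4) gives $g(x)\ge\pi(z)e^\alpha$. Hence $(\mathbf 1-g)(x)\le1$ and $g(x)\le e^\alpha$. Now (3) with $\beta=-\alpha$ yields
$$
\pi(w)\,e^{\alpha(f(w)-g(w))}\le2\qquad\text{for all pure }w.
$$
Letting $\alpha\to\infty$ shows $f\le g$. A least test is unique, which gives the last claim. ∎

For the rest of this section we assume the hypothesis of Theorem 5.1, so that $f_z$ exists for every pure $z$. The passage from least tests to a spectral decomposition is close to the approach of Niestegge [16].

**Lemma 5.3.** *Every $\theta\in V^*$ can be written as $\sum_i\theta(z_i)f_{z_i}$, where the $z_i$ are pure and*
$$
f_{z_i}(z_j)=\delta_{ij},\qquad\sum_if_{z_i}=\mathbf 1. \tag{5}
$$
*Every pure action belongs to a family satisfying (5).*

*Proof.* First, $f_w(z)=0$ implies $f_z\le\mathbf 1-f_w$, and hence $f_z(w)=0$.

By adding a constant, it suffices to treat $\theta>0$. Put $h_0=\theta$. While $h_{k-1}\ne0$, choose a pure maximizer $z_k$ of $h_{k-1}$, with value $\mu_k$, and put
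$$
h_k=h_{k-1}-\mu_kf_{z_k}.
$$
The function $h_{k-1}/\mu_k$ is a test equal to $1$ at $z_k$, so $0\le h_k\le h_{k-1}$. Thus $h_k$ vanishes at $z_1,\dots,z_k$, and $f_{z_k}$ vanishes at $z_1,\dots,z_{k-1}$. The first observation gives $f_{z_i}(z_j)=\delta_{ij}$. The process therefore stops within $n$ steps, with $\theta=\sum_i\mu_if_{z_i}$.

Let $g_k=\mathbf 1-\sum_{i\le k}f_{z_i}$. Since $g_{k-1}(z_k)=1$, induction shows that each $g_k$ is a test. Suppose the last one, $g$, is nonzero, and let $w$ be a pure maximizer of it. Then $g(w)f_w\le g$, so $f_w(z_i)=0$ for all $i$. Hence $f_{z_i}(w)=0$ for all $i$, which contradicts $\theta(w)>0$. This proves (5).

For $\theta=\mathbf 1$, any pure action may be chosen as $z_1$. ∎

**Proof of Theorem 5.1.** We proceed in three steps.

**S1: There is a linear isomorphism $J:V^*\to V$ with $Jf_w=\pi(w)w$ for all pure $w$.** Fix a test $f$ and a family as in (5). By (4), the numbers
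$$
f_{z_i}(x_{\alpha,f})-\pi(z_i)e^{\alpha f(z_i)}
$$
are nonnegative. Their sum is
$$
S(\alpha)=1+(e^\alpha-1)f(p)-\sum_i\pi(z_i)e^{\alpha f(z_i)}.
$$
This function is smooth and nonnegative on $\mathbb R$, and $S(0)=1-\sum_if_{z_i}(p)=0$. So $S'(0)=0$ and $S(\alpha)=O(\alpha^2)$.

As $f$ is arbitrary, $S'(0)=0$ gives $p=\sum_i\pi(z_i)z_i$. As every pure $w$ lies in such a family, the bound on $S$ gives
$$
f_w(x_{\alpha,f}-p)=\alpha\,\pi(w)f(w)+O(\alpha^2).
$$
A linear relation $\sum_kc_kf_{w_k}=0$ therefore forces $\sum_kc_k\pi(w_k)f(w_k)=0$ for every test $f$. The $f_w$ span $V^*$, so $J$ is well defined. It is onto, and hence bijective. It satisfies $J\mathbf 1=p$, and by Lemma 5.3 it maps the nonnegative functionals onto $\mathcal K$.

**S2: $J$ is symmetric.** Suppose $f_z(w)=1$ with $w$ pure. Then $f_w\le f_z$, so $\pi(w)w\preceq\pi(z)z$, and extremality of $z$ gives $w=z$. Thus $z$ is the only point of $\mathcal U$ where $f_z=1$.

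Define $y\in V$ by $\theta(y)=f_z(J\theta)$ for all $\theta\in V^*$. This is nonnegative when $\theta\ge0$, so $y\in\mathcal K$. Also $\mathbf 1(y)=\pi(z)=f_z(y)$. Hence $y=\pi(z)z=Jf_z$. We conclude that $\theta(Jf_z)=f_z(J\theta)$, and by linearity $\theta(J\theta')=\theta'(J\theta)$.

**S3: The inner product.** For $\theta$ decomposed as in Lemma 5.3, we have $\theta(J\theta)=\sum_i\pi(z_i)\theta(z_i)^2$. So $\langle x,y\rangle=(J^{-1}x)(y)$ is an inner product. It identifies $\mathbf e$ with $\mathbf 1$, the atom $\pi(z)z$ with $f_z$, and $\mathcal K$ with its dual cone. Now (A1) follows from Lemmas 2.1 and 5.2, (A2) is Lemma 5.3, and (A3) says that $f_z$ is least. ∎

## 6 The spectral decomposition comes from a Jordan algebra

**Theorem 6.1.** *Under (A1)–(A3), $V$ is an EJA with identity $\mathbf e$ and cone of squares $\mathcal K$. Its primitive idempotents are the atoms.*

This gives (iii)$\Rightarrow$(i). Indeed, the inner product equals $c_a\operatorname{tr}(x\circ y)$ on each simple ideal. Multiplying the $a$-th ideal by $c_a$ maps $\mathcal U$ onto the trace-one slice and $p_1$ to a central prior.

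The decomposition (A2) defines a squaring map, and the difficulty is to show that this map is quadratic. We do so by computing the Laplacian of $\langle\mathbf e,x^3\rangle$. The method is modelled on the theory of isoparametric hypersurfaces [15], but here no smoothness is given in advance.

**Functional calculus.** For two frames $(q_i)$ and $(q'_j)$, the numbers $\langle q_i,q'_j\rangle$ are nonnegative, with row sums $\|q_i\|^2$ and column sums $\|q'_j\|^2$. Hence
$$
\Big\|\sum_ia_iq_i-\sum_jb_jq'_j\Big\|^2=\sum_{i,j}(a_i-b_j)^2\langle q_i,q'_j\rangle. \tag{6}
$$
For $x=\sum_i\lambda_iq_i$, we call the $\lambda_i$ eigenvalues and put $h(x)=\sum_ih(\lambda_i)q_i$. Identity (6) has three consequences.

- The element $h(x)$ does not depend on the choice of frame.
- The map $x\mapsto h(x)$ is $M$-Lipschitz whenever $h$ is.
- Every eigenvalue of $y$ is within $\kappa^{-1/2}\|x-y\|$ of an eigenvalue of $x$.

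In particular, the maps $x\mapsto x^k$ are locally Lipschitz. Let $\mathcal P=\{c:c^2=c\}$, the compact set of partial sums of frames. For $c,c'\in\mathcal P$,
$$
\|c-c'\|^2=\langle c,\mathbf e-c'\rangle+\langle\mathbf e-c,c'\rangle. \tag{7}
$$
For $c\in\mathcal P$, define
$$
F_c=\{y\in\mathcal K:\langle y,\mathbf e-c\rangle=0\},\qquad V_c=F_c-F_c,\qquad N_c=V_c+V_{\mathbf e-c}.
$$

**Lemma 6.2.** *The spaces $V_c$ and $V_{\mathbf e-c}$ are orthogonal, and $N_c$ consists of the elements that share a frame with $c$. The relations $\nu\in V_c$ and $\nu\in N_c$ are closed in $(c,\nu)$. Moreover,*
$$
|\langle\nu,c'-c\rangle|\le\kappa^{-1/2}\|\nu\|\,\|c'-c\|^2\qquad(\nu\in N_c,\ c'\in\mathcal P). \tag{8}
$$

*Proof.* Let $y\in F_c$ with $y\preceq\mathbf e$. By (A3), we can subtract the atoms of $\mathbf e-c$ from $\mathbf e-y$ one at a time without leaving $\mathcal K$. So $y\preceq c$.

It follows that for $\nu\in V_c$ and large $M$, the element $y=\nu+Mc$ lies in $F_c$ and satisfies $c\preceq y$. Write $y=\sum_i\lambda_iq_i$, with $\lambda_i\ge0$. The atoms with $\lambda_i>0$ are orthogonal to $\mathbf e-c$, and the others are orthogonal to $c$. By (7), the former sum to $c$. Thus $\nu$ is a combination of pairwise orthogonal atoms with sum $c$.

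Apply this to both $c$ and $\mathbf e-c$. Since $\langle c,\mathbf e-c\rangle=0$, the two families of atoms are mutually orthogonal and together form a frame. Conversely, every frame of $c$ lies in $F_c\cup F_{\mathbf e-c}$. This proves the first sentence.

It also shows that $\nu\in V_c$ if and only if $\pm\nu\preceq\kappa^{-1/2}\|\nu\|c$. This condition is closed, and closedness for $N_c$ follows by orthogonality.

Finally, let $\nu=\sum_i\nu_iq_i$ and $c=\sum_{i\in I}q_i$. Then
$$
\langle\nu,c'-c\rangle=\sum_{i\notin I}\nu_i\langle q_i,c'\rangle-\sum_{i\in I}\nu_i\langle q_i,\mathbf e-c'\rangle.
$$
Since $|\nu_i|\le\kappa^{-1/2}\|\nu\|$, (8) follows from (7). ∎

Let $[x]\in\mathcal P$ be obtained by rounding each eigenvalue of $x$ to the nearer of $0$ and $1$, with ties going to $1$. By (6), $[x]$ is a nearest point of $\mathcal P$ to $x$. We have $x-[x]\in N_{[x]}$, and $x\mapsto[x]$ is Lipschitz near each point of $\mathcal P$.

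The next lemma is a direct version, for our setting, of a regularity property of sets of positive reach [12].

**Lemma 6.3.** *There is a constant $M$ such that $|\langle\nu,\tau\rangle|\le M\|c-c'\|$ for all $c,c'\in\mathcal P$ and all unit vectors $\tau\perp N_c$ and $\nu\in N_{c'}$.*

*Proof.* All implied constants depend only on $\kappa$. For $\delta>0$, let $c_\delta=[c+\delta\tau]$, and write
$$
c+\delta\tau-c_\delta=\psi(\delta)\nu_\delta
$$
with $\psi(\delta)\ge0$ and a unit vector $\nu_\delta\in N_{c_\delta}$. Then $\psi(\delta)\le\delta$ and $\|c_\delta-c\|\le2\delta$. Pairing the display with $\nu_\delta$ and using (8) gives
$$
\psi(\delta)/\delta\le|\langle\nu_\delta,\tau\rangle|+O(\delta). \tag{9}
$$
As $\delta\to0$, the limit points of $\nu_\delta$ lie in $N_c$. Hence $\psi(\delta)/\delta\to0$.

Now suppose $\|c'-c\|\le4\delta$, and let $\nu\in N_{c'}$ be a unit vector. Pairing $\delta\tau=\psi(\delta)\nu_\delta+(c_\delta-c')-(c-c')$ with $\nu$ and using (8) gives
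$$
|\langle\nu,\tau\rangle|\le\psi(\delta)/\delta+O(\delta). \tag{10}
$$
Use (9) at $2\delta$, and then (10) with $c'=c_{2\delta}$ and $\nu=\nu_{2\delta}$. This yields
$$
\frac{\psi(2\delta)}{2\delta}\le\frac{\psi(\delta)}{\delta}+O(\delta).
$$
Summing over the scales $\delta/2,\delta/4,\dots$ gives $\psi(\delta)/\delta=O(\delta)$. For $c'\neq c$, the lemma is now (10) with $\delta=\|c-c'\|$. For $c'=c$ it is immediate. ∎

**Lemma 6.4.** *The atoms form an open and closed subset of $\mathcal P$. For an atom $q$, put*
$$
\gamma(q)=\frac{2+n-\dim N_q}{\|q\|^2}.
$$
*Then $\|q\|$ is locally constant, and the vector $b=\sum_i\gamma(q_i)q_i$ is the same for every frame.*

*Proof.* If $M\|c-c'\|<1$, Lemma 6.3 gives $N_{c'}\cap N_c^\perp=\{0\}$, and likewise with $c$ and $c'$ exchanged. So $\dim N_c$ is locally constant. Its two summands $\dim V_c$ and $\dim V_{\mathbf e-c}$ are upper semicontinuous by Lemma 6.2, so each is locally constant. The atoms are exactly the $c$ with $\dim V_c=1$, which proves the first claim.

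By (8) with $\nu=\mathbf e$, the function $x\mapsto\langle\mathbf e,[x]\rangle$ has increments $O(\|x-y\|^2)$ near any point of $\mathcal P$. It is therefore constant there. Hence $\|c\|^2=\langle\mathbf e,c\rangle$ and $\gamma$ are locally constant.

By (6), it remains to show that non-orthogonal atoms have the same value of $\gamma$. Let $\Sigma$ be a level set of $\gamma$, which is compact and open in $\mathcal P$. Let $q'$ be an atom that is not orthogonal to all of $\Sigma$, and let $q$ maximize $\langle q',\cdot\rangle$ on $\Sigma$.

For small $\varepsilon>0$, the point $c=[q+\varepsilon q']$ lies in $\Sigma$. It is at least as close to $q+\varepsilon q'$ as $q$ is, so
$$
\|q-c\|^2+2\varepsilon\langle q',q-c\rangle\le0.
$$
Both terms are nonnegative, so $c=q$ and $q'\in N_q$. Thus $q'$ is a nonnegative combination of a frame containing $q$, with a positive coefficient on $q$. Extremality gives $q'=q\in\Sigma$. ∎

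**Lemma 6.5.** *For $k\ge1$, the function $\Phi_k(x)=\langle\mathbf e,x^k\rangle$ is continuously differentiable, with gradient $kx^{k-1}$. At almost every $x$, the Jacobian of $x\mapsto x^2$ has trace $\langle b,x\rangle$.*

*Proof.* **S1: Almost every element has distinct eigenvalues.** Let $\Omega$ be the set of such elements. Fix a frame $(q_i)$, and suppose the eigenvalues of $x=\sum_i\lambda_iq_i$ are at least $\varepsilon$ apart. Choose $(3/\varepsilon)$-Lipschitz functions $h_i$ that equal $1$ within $\varepsilon/3$ of $\lambda_i$ and vanish at distance $2\varepsilon/3$ or more.

Let $\|y-x\|<\sigma\varepsilon$, where $\sigma>0$ is small and independent of $\varepsilon$. Then the $h_i(y)$ are orthogonal elements of $\mathcal P$ with sum $\mathbf e$, and $\|h_i(y)-q_i\|\le3\sigma$. By Lemma 6.4 they are atoms, with the same norms as the $q_i$. So this ball lies in $\Omega$, and on it
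$$
y=\sum_i\lambda_i(y)q_i(y)
$$
with Lipschitz functions $\lambda_i$ and $q_i$. In particular, $\Omega$ is open.

Any element can be moved by $O(\varepsilon)$ within its own frame so that its eigenvalues are $\varepsilon$ apart. Hence $V\setminus\Omega$ has no Lebesgue density point, and it has measure zero.

**S2: Gradients.** On such a ball, $\|q_i\|^2\lambda_i(y)=\langle y,q_i(y)\rangle$. Since $y\in N_{q_i(y)}$, (8) gives
$$
\langle y,q_i(y)-q_i(x)\rangle=O(\|y-x\|^2).
$$
Therefore $\nabla\lambda_i=q_i/\|q_i\|^2$ on $\Omega$, and $\nabla\Phi_k=kx^{k-1}$ there. The function $\Phi_k$ is locally Lipschitz and $x^{k-1}$ is continuous, so this identity holds everywhere.

**S3: Ranks.** By Rademacher's theorem, the maps $q_i(\cdot)$ are differentiable at almost every $x\in\Omega$. Fix such an $x$, and let $A_i$ be their Jacobians. They are symmetric by S2. By (8), the range of $A_i$ is orthogonal to $N_{q_i}$, so $N_{q_i}\subseteq\ker A_i$.

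Conversely, let $A_iv=0$ and $\tau\perp N_{q_i}$. Since $x+\varepsilon v\in N_{q_i(x+\varepsilon v)}$, Lemma 6.3 gives
$$
\varepsilon|\langle v,\tau\rangle|=|\langle x+\varepsilon v,\tau\rangle|=O(\|q_i(x+\varepsilon v)-q_i\|)=o(\varepsilon).
$$
So $v\in N_{q_i}$. We conclude that $\operatorname{rank}A_i=n-\dim N_{q_i}$.

**S4: Eigenvalues.** Let $W$ be the orthogonal complement of the frame of $x$. Each $A_i$ annihilates the frame and preserves $W$. Put $B(\mu)=\sum_i\mu_iA_i|_W$. Differentiating $y=\sum_i\lambda_i(y)q_i(y)$ gives $B(\lambda)=I$.

If the $\mu_i$ are distinct, (6) gives a constant $M_\mu$ with
$$
\Big\|\sum_i\lambda_i\big(q_i(y)-q_i\big)\Big\|\le M_\mu\Big\|\sum_i\mu_i\big(q_i(y)-q_i\big)\Big\|.
$$
Hence $\|v\|\le M_\mu\|B(\mu)v\|$ for $v\in W$, and $B(\mu)$ is invertible.

For arbitrary $\mu$, an eigenvalue $\beta$ of $B(\mu)$ is real and makes $B(\mu-\beta\lambda)$ singular. So $\beta=(\mu_i-\mu_j)/(\lambda_i-\lambda_j)$ for some $i<j$. Thus, for each $\mu$,
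$$
\det\big(sI-B(\mu)\big)=\prod_{i<j}\Big(s-\frac{\mu_i-\mu_j}{\lambda_i-\lambda_j}\Big)^{d_{ij}}
$$
for one of finitely many choices of exponents $d_{ij}$. A real vector space is not a finite union of proper algebraic subsets, so one choice works for all $\mu$. Put $d_{ji}=d_{ij}$. Taking $\mu$ to be the $i$-th coordinate vector gives $\operatorname{rank}A_i=\sum_{j\ne i}d_{ij}$.

**S5: The trace.** The Jacobian of $y\mapsto\sum_i\lambda_i(y)^2q_i(y)$ at $x$ has trace
$$
2\sum_i\lambda_i+\sum_{i<j}d_{ij}(\lambda_i+\lambda_j)=\sum_i\lambda_i(2+\operatorname{rank}A_i)=\sum_i\gamma(q_i)\langle q_i,x\rangle=\langle b,x\rangle.\qquad∎
$$

**Proof of Theorem 6.1.** The gradient of $\Phi_3$ is locally Lipschitz, so Lemma 6.5 gives $\Delta\Phi_3=3\langle b,\cdot\rangle$ in the sense of distributions. By Weyl's lemma, $\Phi_3$ is smooth on $V$. It is homogeneous of degree three, so it is a cubic form. Hence $x^2=\nabla\Phi_3(x)/3$ is a quadratic map, and
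$$
x\circ y=\tfrac12\big((x+y)^2-x^2-y^2\big)
$$
is bilinear and commutative. The operator $L(x)=\nabla^2\Phi_3(x)/6$ is self-adjoint. On any frame, $q_i\circ q_j=\delta_{ij}q_i$, so $\mathbf e$ is the identity.

The map $x\mapsto(x^2)^2=x^4$ is the gradient of $\Phi_5/5$. Its Jacobian $4L(x^2)L(x)$ is therefore symmetric, so $L(x^2)$ and $L(x)$ commute. Thus $V$ is an EJA. Its squares are the nonnegative combinations of frames, which make up $\mathcal K$. Its primitive idempotents are the nonzero idempotents on extreme rays, which are the atoms. ∎

## 7 Uniqueness of SCMWU

**Theorem 7.1.** *Suppose a learner satisfies (ii) and chooses $p_{t+1}$ as a fixed function of $\sum_{i\le t}\eta_i\ell_i$. Under the isomorphism described after Theorem 6.1, it is SCMWU with a central prior.*

*Proof.* Under this isomorphism $p_1$ is central and $f_w=\langle w,\cdot\rangle$, where now $\langle x,y\rangle=\operatorname{tr}(x\circ y)$.

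Any cumulative loss has the form $M=\sum_{i=1}^r\eta_iz_i$, with a Jordan frame $(z_i)$ and $\eta_i\ge0$. Present the losses $f_{z_1},\dots,f_{z_r}$ in turn, with these stepsizes. Put $M_k=\sum_{i\le k}\eta_iz_i$ and
$$
x_k=p_{k+1}\prod_{i\le k}\big(1-(1-e^{-\eta_i})\langle z_i,p_i\rangle\big).
$$
As in (4), one further move $(\beta,f_w)$ with $\beta\to\infty$ shows that
$$
\langle w,x_k\rangle\ge\pi(w)e^{-\langle M_k,w\rangle}\qquad\text{for all pure }w. \tag{11}
$$

We claim that equality holds at $w=z_1,\dots,z_r$. This is true for $k=0$. If it is true for $k$, then
$$
\operatorname{tr}x_{k+1}=\operatorname{tr}x_k-(1-e^{-\eta_{k+1}})\pi(z_{k+1})=\sum_i\pi(z_i)e^{-\langle M_{k+1},z_i\rangle}.
$$
So the $r$ inequalities at step $k+1$ sum to an equality, and the claim follows.

Let $z_i\circ v=v/2$. The derivation $4[L(v),L(z_i)]$ sends $z_i$ to $v$. Its flow gives a curve of pure actions through $z_i$ with velocity $v$, and $\pi$ is constant along this curve. Differentiating (11) at its point of equality, and using $\langle M,v\rangle=0$, gives $\langle v,x_r\rangle=0$.

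Hence $x_r$ lies in the span of the frame, and
$$
x_r=\sum_i\pi(z_i)e^{-\eta_i}z_i=\exp(\ln p_1-M).
$$
Normalizing gives (SCMWU). ∎

## 8 Minimax values

We have $v_1(\theta)=\min_pG_\theta(p)$, where $G_\theta(p)=\sup_u[\theta(u)+D(u,p)]$. The function $G$ is jointly convex in $(\theta,p)$, so $v_1$ is convex. Backward induction gives
$$
v_2(\theta)=\min_{p}\ \sup_{\alpha,f}\big[v_1(\theta+\alpha f)-\ln(1+(e^\alpha-1)f(p))\big]. \tag{12}
$$
Both minima are attained by lower semicontinuity, so optimal two-round learners exist.

**Theorem 8.1.** *If $\mathcal U$ is semialgebraic and $v_2=v_1$ on $V^*$, then (iii) holds.*

*Proof.* Write $v=v_1=v_2$. For each $\theta$, fix an optimal two-round learner, with first action $p(\theta)$. By (12), every subgradient $\xi$ of $v$ at $\theta$ satisfies
$$
\alpha f(\xi)\le\ln\big(1+(e^\alpha-1)f(p(\theta))\big)
$$
for all moves $(\alpha,f)$. Letting $\alpha\to0$ from both sides gives $\xi=p(\theta)$. So $v$ is differentiable, and $p(\theta)=\nabla v(\theta)$ is continuous.

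Now let $\theta$ have a unique minimizer $z$ on $\mathcal U$, and put $p=p(\theta)$. Call a pure $w$ *tight* if $\theta(w)+D(w,p)=v(\theta)$. The learner satisfies $\theta+R_2\le v(\theta)$, so Lemma 5.2 applies to every tight $w$.

**S1: Some tight $w$ has $f_w(z)>0$.** The interior point $p$ minimizes $G_\theta$. Near $p$, the value $G_\theta(p')$ is the maximum of $\theta(u)+\operatorname{kl}(f(u),f(p'))$ over $u\in\mathcal U$ and surjective tests $f$.

Let $(u,f)$ be a maximizing pair at $p$, and let $w$ be a pure action with positive weight in a decomposition of $u$. By strict convexity of $\operatorname{kl}$ in its first argument, $f(w)=f(u)$ and $(w,f)$ is also maximizing. So $w$ is tight, and $f\in\{f_w,\mathbf 1-f_w\}$ by Lemma 5.2. The function of $p'$ attached to $(u,f)$ is therefore $\theta(u)-\ln f_w(p')$.

If $f_w(z)=0$, this function has derivative $-1$ at $p$ in the direction $p-z$. If that held for all maximizing pairs, Danskin's theorem [6] would contradict the minimality of $p$.

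**S2: This $w$ equals $z$.** Define
$$
\delta(\alpha)=\max_{\mathcal U}(\theta+\alpha f_w)-\theta(w)-\alpha\ \ge0.
$$
We have $v(\theta)=\theta(w)-\ln f_w(p)$, so the one-round guarantee for the move $(\alpha,f_w)$ gives $\delta(\alpha)\le e^{-\alpha}/f_w(p)$. The function $\delta$ is semialgebraic. A semialgebraic function that decays faster than every power vanishes for large $\alpha$.

For such an $\alpha>0$, the function
$$
g=\frac{\theta-\theta(z)\mathbf 1+\alpha f_w}{\theta(w)-\theta(z)+\alpha}
$$
is a test with $g(w)=1$. Hence $g(z)\ge f_w(z)>0$. This forces $\theta(w)\le\theta(z)$, so $w=z$.

**S3: Passing to $\theta=0$.** Steps S1 and S2 apply to $s\theta$ for every $s>0$. They give
$$
s\theta(z)+D(z,p(s\theta))=v(s\theta).
$$
The test $f_z$ attains $D(z,p(s\theta))$, and it does not depend on $s$ because it is the least test equal to $1$ at $z$. Letting $s\to0$ gives $D(z,p(0))\ge v(0)$.

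This holds for every exposed point $z$. By Straszewicz's theorem and Lemma 2.1, it holds for every pure $z$. The learner chosen at $\theta=0$ thus has $v(0)\le R_1(z)\le R_2(z)\le v(0)$. ∎

In two situations the value at $\theta=0$ already decides the question, and semialgebraicity is not needed.

**Corollary 8.2.** *Let $\mathcal U$ be any convex body.*

*(a) We have $v_2(0)\ge\ln2$, with equality if and only if $\mathcal U$ is an ellipsoid.*

*(b) Suppose the affine automorphisms of $\mathcal U$ act transitively on its pure actions. Then $v_2(0)=v_1(0)$ if and only if (i) holds.*

*Proof.* The "if" statements follow from Theorem 4.1. For the rest, take an optimal two-round learner at $\theta=0$, with first action $p$.

(a) Every surjective test gives $v_2(0)\ge-\ln\min\{f(p),1-f(p)\}\ge\ln2$. If $v_2(0)=\ln 2$, then $f(p)=1/2$ for all such tests. Each pure $z$ has a surjective test with $f(z)=1$, so $R_1(z)=R_2(z)=\ln2$. Hence (i) holds, and the rank is two by Theorem 4.1. The trace-one slice of a rank-two EJA is a ball.

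(b) Average over the compact automorphism group. By transitivity, every orbit has the same average $o$, and $\rho=D(z,o)$ is the same for all pure $z$. So $v_1(0)\le\rho$, and the hypothesis gives $D(z,p)\le R_2(z)\le\rho$ for all pure $z$. On the other hand, convexity gives
$$
\int D(gz,p)\,dg=\int D(z,g^{-1}p)\,dg\ge D(z,o)=\rho.
$$
By continuity, $D(z,p)=R_2(z)=\rho$ for all pure $z$, which is (iii). ∎

**An explicit example.** Transitivity cannot be dropped from (b). Let $\mathcal U$ be the image of the real $3\times3$ density matrices under the map that deletes the entries $(1,3)$ and $(3,1)$. Tests on $\mathcal U$ pull back to tests on density matrices, so $v_T(0)\le\ln3$. The three diagonal entries give $v_1(0)\ge\ln3$. Hence $v_T(0)=\ln3$ for all $T\ge1$.

However, (i) fails. For a unit vector $a$ with $a_2\ne0$, the image of $aa^\top$ has a unique preimage, so it is pure. As $a\to(1,0,1)/\sqrt2$, these images converge to the midpoint of two distinct actions. The pure actions of $\mathcal U$ therefore do not form a closed set, whereas the primitive idempotents of an EJA do.

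## 9 Concluding Remarks

Symmetric cones entered online learning as a common language for the simplex, the ball and the density matrices. We have shown that, among finite-dimensional convex bodies, their trace-one slices are the only action sets on which the regret in mix loss against every pure action can be finite and independent of the horizon. Two rounds suffice to detect this. Among learners that depend only on the cumulative loss, the guarantee for all horizons also determines the update.

Two questions remain open. The first is whether (iv) implies (i) for bodies that are not semialgebraic. Our proof uses that assumption only in step S2 of Theorem 8.1. The second is to describe all bodies for which the single number $v_T(0)$ is independent of $T$. The example above shows that this class is strictly larger. Hyperbolic polynomials, for which a smoothed maximum eigenvalue is available [14], are a natural source of further candidates.
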